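# The Length of Mirror Learning: A Square-Root Law of Policy Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror learning can be read as a search on a graph of policies, and the total drift along its search path is bounded. Drift, however, vanishes to first order, so this bound does not say how far the policy moves. We determine that distance. Let $\Lambda=(1+\log|\mathcal A|)/(1-\gamma)$. For drifts lying between the two KL divergences, with a constant step size at most $1-\gamma$, the worst-case total-variation distance travelled before the optimality gap shrinks by a factor $\varepsilon$ is
$$\Theta\Big(\min\Big\{\Lambda,\ \sqrt{\Lambda\log(1/\varepsilon)}\Big\}\Big).$$
The upper bound does not involve the number of states, and it covers natural policy gradient and PPO-KL. We also show that, with two actions, no drift of finite order $q$ (subject to a condition at the boundary) has a shorter worst-case path. For $q>2$ the exponent $1/2$ rises to at least $1-1/q$, and the horizon alone no longer bounds the length.

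## 1 Introduction

Mirror learning (Kuba et al., 2022) describes policy optimisation as greedy improvement held back by a penalty, called the *drift*. Its authors view training as a path through a graph of policies, and prove that the total drift along the path is controlled by the initial optimality gap. They propose using this to limit the cost of training, by encoding that cost in the drift.

Many costs cannot be encoded in this way, because a drift must have zero gradient at the current policy. Suppose that a deployed system keeps one sampled action per state, and pays whenever an update forces that action to change. The least expected payment is the total-variation distance between the two policies. Cutting an update into $n$ pieces leaves this cost unchanged, while it divides the sum of squared distances by $n$.

We therefore ask: **how long is the path of a mirror learner, and which drift makes it shortest?**

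No two policies are more than distance $1$ apart. Still, the preferred action at a state can change many times while the states downstream of it are being learned. For generalised policy iteration (GPI), the number of such reversals is unbounded even at a fixed discount factor.

We prove that a KL drift, in either direction, bounds the length independently of the number of states. We find its worst-case order jointly in the horizon, the number of actions and the accuracy. At constant accuracy, the length grows as the square root of the horizon. Our main construction then shows that this cannot be improved within a large class of drifts, convex penalties of every order $q>1$ among them.

## 2 Background

### 2.1 Preliminaries

We work with a finite MDP $\langle\mathcal S,\mathcal A,r,P,\gamma,d\rangle$ with rewards in $[0,1]$, and write $H=1/(1-\gamma)$. The value, state-action value and advantage functions of a policy $\pi$ are $V_\pi$, $Q_\pi$ and $A_\pi$. Its transition matrix is $P_\pi$ and its return is $\eta(\pi)=\mathbb E_{s\sim d}[V_\pi(s)]$. Optimal quantities carry a star. The performance difference identity (Kakade & Langford, 2002) states that
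$$V_{\bar\pi}-V_\pi=\sum_{t\ge0}(\gamma P_{\bar\pi})^t u,\qquad u(s)=\mathbb E_{a\sim\bar\pi(\cdot|s)}[A_\pi(s,a)].\tag{1}$$

### 2.2 Mirror Learning

Starting from the uniform policy $\pi_0$, we update every state by
$$\pi_{k+1}(\cdot|s)=\arg\max_{\bar\pi\in\mathcal P(\mathcal A)}\ \mathbb E_{a\sim\bar\pi}[A_{\pi_k}(s,a)]-\frac1{\alpha_k}\mathfrak D\big(\pi_k(\cdot|s),\bar\pi\big).\tag{2}$$
This is mirror learning with the trivial neighbourhood and with equal drift and sampling distributions. The scale of the drift is written as a step size $\alpha_k>0$. Let $g_k=\eta^*-\eta(\pi_k)$. Summing the improvement guarantee of Kuba et al. gives
$$\sum_k\frac1{\alpha_k}\,\mathbb E_{s\sim d}\big[\mathfrak D\big(\pi_k(\cdot|s),\pi_{k+1}(\cdot|s)\big)\big]\le g_0.\tag{3}$$

## 3 The Length of Mirror Learning

### 3.1 Lengths and Drifts

**Definition 3.1.** Let $\ell_k=\mathbb E_{s\sim d}\big[\mathrm{TV}\big(\pi_k(\cdot|s),\pi_{k+1}(\cdot|s)\big)\big]$. For $\varepsilon\in(0,1)$, let $T_\varepsilon=\inf\{k:g_k\le\varepsilon g_0\}$. The *length* of a run, and its *length to accuracy* $\varepsilon$, are
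$$\mathcal L=\sum_{k\ge0}\ell_k,\qquad \mathcal L_\varepsilon=\sum_{k<T_\varepsilon}\ell_k.$$

The update (2) does not involve $d$. Hence a bound valid for every $d$ holds at each individual state.

**Definition 3.2.** A drift is of *KL type* if $\mathfrak D(\pi,\bar\pi)=\sum_a\pi(a)f\big(\bar\pi(a)/\pi(a)\big)$, where $f$ is strictly convex and continuously differentiable on $(0,\infty)$, is extended to $0$ by its limit, and satisfies
$$f(1)=0,\qquad 1-1/y\le f'(y)\le\log y.\tag{4}$$

The two extremes in (4) are $\mathrm{KL}(\pi\|\bar\pi)$ and $\mathrm{KL}(\bar\pi\|\pi)$. Between them lie multiples of the squared Hellinger distance, with $f'(y)=2-2/\sqrt y$, and of the Jensen–Shannon divergence, with $f'(y)=2\log\frac{2y}{1+y}$. Such drifts need not be Bregman divergences. The next lemma controls a single update. All lemmas are proved in Appendix A.

**Lemma 3.3.** *Consider one update with a KL-type drift and step size $\alpha$, at a state with advantages $A(a)$. If the old distribution $\pi$ has full support, then so does the new one $\bar\pi$. With $u=\mathbb E_{a\sim\bar\pi}[A(a)]$,*
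$$\mathrm{TV}(\pi,\bar\pi)^2\le\alpha u,\qquad \mathrm{TV}(\pi,\bar\pi)\le\alpha\max_aA(a),\qquad \log\frac{\bar\pi(a)}{\pi(a)}\ge\alpha\big(A(a)-u\big).$$

We compare these drifts with a much larger class. For two actions, we identify a distribution with the probability $p$ of the first action.

**Definition 3.4.** A two-action drift has *order* $q>1$ if it vanishes on the diagonal, is continuous as a map $(0,1)\times[0,1]\to[0,\infty]$, is strictly convex in its second argument where finite, and admits constants $\kappa_1,\kappa_2>0$ such that

1. $\mathfrak D(p,p+\Delta)\ge\kappa_1|\Delta|^q$ for all feasible $p$ and $\Delta$,
2. $\mathfrak D(p,p+\Delta)\le\kappa_2|\Delta|^q/\big(p(1-p)\big)^{q-1}$ for $0<p<1$ and $|\Delta|\le p(1-p)/2$.

Both KL divergences, the squared L2 distance and the squared total variation have order $2$. The drift $\mathrm{TV}^q$ has order $q$. No symmetry is required.

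### 3.2 Clocks

In our lower bounds, the step size is a constant $\alpha$. The actions at each state form at most two groups, and actions within a group have identical rewards and transitions. Let $p$ be the probability of the first group, and let $x$ be its $Q$-value minus that of the second.

**Lemma 3.5.** *Take a KL-type drift and set $m=1$, or take $|\mathcal A|=2$ and a drift of order $q$ and set $m=1/(q-1)$. The update is $p\mapsto F(p,\alpha x)$, where $F$ is continuous for $0<p<1$. For $p\ge\min\{1/4,1/|\mathcal A|\}$ and $|z|\le1/2$, we have $z\,(F(p,z)-p)\ge0$ and*
$$c_0\,p(1-p)|z|^m\le|F(p,z)-p|\le C_0\,p\,|z|^m.\tag{5}$$
*The positive constants $c_0,C_0$ are absolute in the first case, and depend only on $q,\kappa_1,\kappa_2$ in the second.*

This is all that the lower bounds use about the drift. From now on, $c$ and $C$ denote positive constants that depend only on $m,c_0,C_0$ and may change between occurrences. We write $b=\log|\mathcal A|$.

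Our MDPs are *layered*. They have layers $0,\dots,D$ with $D\le H/2$, each transition advances one layer, and layer $D$ is a reward-free absorbing state. We specify *nominal* rewards in $[0,1/2]$, and multiply those in layer $t$ by $\gamma^{-t}\in[1,2]$ to obtain the true rewards. True values in layer $t$ are then $\gamma^{-t}$ times the undiscounted nominal values. Thus we may compute without discounting, provided that each layer is given its own step size in $[\alpha,2\alpha]$.

A *corridor* is a reward-free path of states at which all actions are identical. A *gadget* is a part of the MDP with a single entrance and a single exit. Whatever follows the exit adds the same amount to all nominal $Q$-values in the gadget. Its policy therefore evolves independently of the rest of the MDP.

The next lemma provides a gadget whose value jumps at a prescribed moment of training. The width of the jump does not grow with the delay.

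**Lemma 3.6 (Clock).** *There is a constant $\xi_0\in(0,1)$ with the following property. Let $0<J\le\min\{1/2,1/(4\alpha)\}$ and $h=(\alpha J)^m$. Let $t\ge Cb$ be such that $t/h$ is an integer. Then any $\lfloor t/b\rfloor$ consecutive layers, followed by an exit, can hold a gadget whose optimal expected nominal reward is $\xi_0J$, and whose expected nominal reward under $\pi_k$ is $\xi_0J\,W(k)$, where*
$$\big|W(k)-\mathbf 1\{hk\ge t\}\big|\le e^{-c|hk-t|}\qquad\text{for all }k\ge0.$$

We call this gadget a *clock* with *height* $J$ and *alarm* $t$.

### 3.3 The Main Result

**Theorem 3.7 (The Square-Root Law).** *Let $\Lambda=H(1+\log|\mathcal A|)$ and $\Lambda_\varepsilon=\Lambda\cdot\min\{\Lambda,\log(e/\varepsilon)\}$.*

1. *For every KL-type drift, all step sizes $\alpha_k\le1-\gamma$ (possibly chosen adaptively), and every MDP,*
$$\mathcal L\le\Lambda\qquad\text{and}\qquad\mathcal L_\varepsilon\le\sqrt{\Lambda_\varepsilon}.$$
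2. *There are absolute constants $c,\varepsilon_0,H_0>0$ such that, for every KL-type drift, constant step size $\alpha>0$, $|\mathcal A|\ge2$, $H\ge H_0$ and $\varepsilon\le\varepsilon_0$, some MDP has*
$$\mathcal L_\varepsilon\ge c\sqrt{\Lambda_\varepsilon}.$$
3. *Let $|\mathcal A|=2$ and let the drift have order $q$. There are $c,\varepsilon_0,H_0>0$, depending only on $q,\kappa_1,\kappa_2$, such that for every constant $\alpha>0$, $H\ge H_0$ and $\varepsilon\le\varepsilon_0$, some MDP has*
$$\mathcal L_\varepsilon\ge c\,\Lambda_\varepsilon^{\max\{1/2,\ 1-1/q\}}.$$
4. *If $q>2$ in Property 3, then for each fixed $\alpha$ and $H\ge H_0$, the supremum of $\mathcal L$ over finite MDPs is infinite.*

*Proof sketch.* For Property 1, Lemma 3.3 gives $\sum_k\alpha_kg_k\le\Lambda$, and bounds $\ell_k$ both by $\alpha_kg_k$ and by $\sqrt{\alpha_k(g_k-g_{k+1})}$.

The lower bounds take four steps. In *Step 1*, we place clocks behind the two choices of a root state. In *Step 2*, we show that their $Q$-values overtake each other in consecutive windows of time. Small errors could accumulate and push the root towards a deterministic policy, where it may barely move. *Step 3* prevents this by tuning the weights of all clocks at once, so that the root travels exactly between two fixed policies. *Step 4* fits as many windows as possible into the horizon. The full proof is in Appendix B. ∎

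## 4 Path-Length View of RL Algorithms

**Natural Policy Gradient.** This is the drift $\mathrm{KL}(\bar\pi\|\pi)$. With a constant step size at most $1-\gamma$, its worst-case length to a small constant accuracy has order $\sqrt{H\log|\mathcal A|}$. Its worst-case total length has order $H\log|\mathcal A|$, but this order is reached only once $\varepsilon$ is exponentially small in $\Lambda$.

**PPO-KL.** This is the drift $\mathrm{KL}(\pi\|\bar\pi)$, and it obeys the same law. Property 1 also applies to an adaptive penalty coefficient, as long as the coefficient stays at least $H$.

**Drift balls.** Suppose that a KL-type update with $\alpha\le1-\gamma$ is also confined to the neighbourhood $\{\bar\pi:\mathbb E_{s\sim\beta}[\mathfrak D]\le\delta\}$, where $\beta>0$ is the sampling distribution and $\delta>0$. The problem is convex and strictly feasible. Its Lagrange multiplier therefore turns it into (2) with some $\alpha_k\le\alpha$, and Property 1 holds for every radius.

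**Generalised Policy Iteration.** As the drift flattens, the exponent in Property 3 tends to $1$. With no drift at all, even constant accuracy can require an arbitrarily long path. The proof is in Appendix C.

**Proposition 4.1.** *For $\mathfrak D\equiv0$ and every $\gamma\in(0,1)$, the length $\mathcal L_{1/10}$ is unbounded over finite two-action MDPs.*

## 5 Related Work

The closest earlier result is the drift bound (3) of Kuba et al. (2022). For KL drifts it controls $\sum_k\ell_k^2$, which does not by itself make $\sum_k\ell_k$ finite. Li & Wei (2026a) prove that the policies of mirror descent converge for a broad class of decomposable mirror maps, at every constant step size. They also show that this can fail for non-decomposable maps (Li & Wei, 2026b). We ask instead how far the policies travel, uniformly over MDPs, and we know of no earlier matching bounds on this quantity.

Iteration counts are better understood (Agarwal et al., 2021; Xiao, 2022; Johnson et al., 2023), and Barua & Khodadadian (2026) give a sharp count for exact natural policy gradient. A lower bound on iterations gives no lower bound on length, since a slow learner may move in a straight line.

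Our upper bound combines known ideas. The estimate of $\sum_k\alpha_kg_k$ is the potential argument of Agarwal et al., applied here to the $f$-divergence updates of Belousov & Peters (2017). Charging the movement of multiplicative weights to its loss goes back at least to Blum & Burch (2000). Bounding length by the decrease of the objective is Łojasiewicz's method; Gupta et al. (2021) study such bounds for gradient descent.

Chains that delay learning appear in lower bounds for policy iteration (Fearnley, 2010), softmax policy gradient (Li et al., 2023) and mirror descent (Johnson et al., 2023). Proposition 4.1 is a simple construction of this kind. The new ingredients in Theorem 3.7 are clocks that stay sharp for every drift in our class, and their use to steer a state through many exact reversals. Frequent changes of action during deep value-based learning have been observed empirically by Schaul et al. (2022).

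## 6 Graph-theoretical Interpretation

In the policy graph of Kuba et al., an edge leads from a policy to a better one in its neighbourhood, and its weight is the drift. Reweight each edge by the $d$-averaged total variation. Then $\mathcal L$ is the weight of the search path, and Property 1 extends their cost guarantee to every cost bounded by a multiple of this distance.

In our hard instances, $d$ is concentrated on the root, and all root actions are optimal. Improving the clocks alone therefore gives a path to an optimal policy whose weight is zero. The whole distance in Properties 2–4 is a detour, although the learner never decreases the value of any state.

## 7 Conclusion

We determined the worst-case distance travelled by mirror learning with KL-type drifts, and showed that no drift satisfying Definition 3.4 improves on its order. For $q\ne2$ we proved lower bounds only. Definition 3.4 excludes drifts that are very steep at the boundary, such as the log-barrier, and drifts that depend on advantages, such as that of PPO-clip. Whether one of these can beat the square root remains open.

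## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Barua, A., Khodadadian, S. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
- Belousov, B., Peters, J. $f$-Divergence constrained policy improvement. arXiv:1801.00056, 2017.
- Blum, A., Burch, C. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- Fearnley, J. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- Gupta, C., Balakrishnan, S., Ramdas, A. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- Johnson, E., Pike-Burke, C., Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.
- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
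- Kuba, J. G., Schroeder de Witt, C., Foerster, J. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.
- Kulpa, W. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.
- Li, G., Wei, Y., Chi, Y., Chen, Y. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- Li, W., Wei, K. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026a.
- Li, W., Wei, K. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026b.
- Schaul, T., Barreto, A., Quan, J., Ostrovski, G. The phenomenon of policy churn. *NeurIPS*, 2022.
- Xiao, L. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## A Proofs of Lemmas

**Proof of Lemma 3.3.** Since $f'(0+)=-\infty$, the maximiser has full support. Hence the ratios $y_a=\bar\pi(a)/\pi(a)$ satisfy
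$$f'(y_a)=\alpha\big(A(a)-\lambda\big)\tag{6}$$
for some multiplier $\lambda$. We have $\mathbb E_\pi[A]=0$ and $\mathbb E_\pi[y-1]=0$. Averaging (6) under $\pi$ and under $\bar\pi$, and using (4), gives
$$-\alpha\lambda\le\mathbb E_\pi[\log y]\le0,\qquad \alpha(u-\lambda)=\mathbb E_\pi[yf'(y)]\ge\mathbb E_\pi[y-1]=0.$$
So $0\le\lambda\le u$. The third claim follows from $\log y_a\ge f'(y_a)$. The second follows from
$$\mathrm{TV}(\pi,\bar\pi)=\mathbb E_{\bar\pi}\big[(1-1/y)_+\big]\le\mathbb E_{\bar\pi}\big[f'(y)_+\big]\le\alpha\max_aA(a).$$
For the first, note that $(y-1)f'(y)$ is nonnegative, and is at least $(1-y)^2$ when $y<1$. By (6) and Jensen's inequality,
$$\alpha u=\mathbb E_\pi[(y-1)f'(y)]\ge\mathbb E_\pi\big[(1-y)_+^2\big]\ge\mathrm{TV}(\pi,\bar\pi)^2.\qquad∎$$

**Proof of Lemma 3.5.** For KL-type drifts, (6) gives identical actions the same ratio, so the two groups behave as two actions. In both cases, then, $\Delta=F(p,z)-p$ maximises $z\Delta-\mathfrak D(p,p+\Delta)$. The maximiser is unique, and so it is continuous for $0<p<1$. Comparison with $\Delta=0$ gives $z\Delta\ge\mathfrak D(p,p+\Delta)\ge0$.

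*KL type.* Here $p$ always stays in $(0,1)$. Let $0<z\le1/2$. The ratios $y_1=1+\Delta/p$ and $y_2=1-\Delta/(1-p)$ satisfy $f'(y_1)-f'(y_2)=z$, with $f'(y_1)\ge0\ge f'(y_2)$. By (4), $1-1/y_1\le z$ and $-\log y_2\le z$. Thus $y_1\le1+2z$ and $y_2\ge1-z\ge1/2$, which gives $\Delta\le2z\min\{p,1-p\}$. Using (4) again,
$$z\le\log y_1+\frac1{y_2}-1\le\frac\Delta p+\frac{2\Delta}{1-p}\le\frac{2\Delta}{p(1-p)}.$$
Negative $z$ is symmetric. So (5) holds with $c_0=1/2$ and $C_0=2$.

*Order $q$.* From $z\Delta\ge\kappa_1|\Delta|^q$ we get $|\Delta|\le(|z|/\kappa_1)^m$. This is the upper bound, since $p\ge1/4$. For the lower bound, let $\zeta=\min\{1/2,(2\kappa_2)^{-m}\}|z|^m$. The trial move $\operatorname{sgn}(z)\,p(1-p)\zeta$ has objective at least
$$p(1-p)\big(|z|\zeta-\kappa_2\zeta^q\big)\ge p(1-p)|z|\zeta/2.$$
The optimal objective is at most $|z||\Delta|$. Hence $|\Delta|\ge p(1-p)\zeta/2$. ∎

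**Proof of Lemma 3.6.** Take a chain of states $s_n\to\dots\to s_1$. At each of them, one action goes on, and the other $|\mathcal A|-1$ actions follow a corridor to the exit. Going on at $s_1$ leads to the exit and pays $\xi J$, where $\xi\in(0,1]$ will be chosen below. There are no other rewards.

Let $p_j$ be the probability of going on at $s_j$, and let $W_j=p_1\cdots p_j$, with $W_0=1$. The nominal $Q$-difference at $s_j$ is $\xi JW_{j-1}\ge0$. So $p_j$ is nondecreasing from $p_j(0)=e^{-b}$. Marking the next iterate by $+$, Inequality (5) gives
$$c_0\xi^mh\,(1-p_j)W_{j-1}^m\le\frac{p_j^+}{p_j}-1\le2^mC_0\xi^mh\,W_{j-1}^m.\tag{7}$$

*Sharpness.* For $y\in[0,1]$, we have $\min\{1,m\}(1-y)\le1-y^m\le\max\{1,m\}(1-y)$. Therefore
$$\sum_{j=1}^n(1-p_j)W_{j-1}^m\ge\frac{\sum_{j=1}^n\big(W_{j-1}^m-W_j^m\big)}{\max\{1,m\}}\ge\min\{m,1/m\}(1-W_n).$$
Set $c_1=\min\{1,c_0m,c_0/m\}$ and $\mu=c_1\xi^mh<1$. Since $W_n^+/W_n-1\ge\sum_j(p_j^+/p_j-1)$, we obtain
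$$W_n^+\ge W_n+\mu W_n(1-W_n).$$
Each iteration thus multiplies the odds $W_n/(1-W_n)$ by at least
$$\frac{1+\mu-\mu W_n}{1-\mu W_n}\ge1+\mu\ge e^{\mu/2}.\tag{8}$$
This rate does not depend on $n$.

*Delay.* Choose a constant $v\ge1$ with $(8/3)^mC_0\le\frac12mv\log(4/3)$, and let $\omega=v\xi^mh/b$. We claim that $p_j(k)\le3/4$ whenever $j\ge\omega k$. At any iteration $k$ where the claim holds,
$$W_j(k)\le(3/4)^{j-\omega k}\qquad\text{for all }0\le j\le n.\tag{9}$$
The claim holds at $k=0$. Suppose that it holds before iteration $k$, and let $j\ge\omega k$. By (7) and (9),
$$\log\frac{p_j(k)}{p_j(0)}\le(8/3)^mC_0\xi^mh\sum_{l\ge1}(3/4)^{m\omega l}\le\frac{(8/3)^mC_0\xi^mh}{m\omega\log(4/3)}\le\frac b2.$$
Hence $p_j(k)\le e^{-b/2}<3/4$, which completes the induction.

*Setting the alarm.* Let $t\ge12b/c_1$ and $n=\lfloor c_1t/(2b)\rfloor$. Then $n\ge6$ and $n\ge c_1t/(4b)$.

For $\xi=1$, the initial odds are at least $e^{-nb}$, so (8) gives $W_n(t/h)\ge1/2$. For $\xi=\xi_0:=(c_1/(8v))^{1/m}$, Inequality (9) gives $W_n(t/h)\le(3/4)^{n/2}<1/2$.

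The number $W_n(t/h)$ is continuous in $\xi$. Indeed, for $z\ge0$ the map $F$ is also continuous at $p=1$, because $p\le F(p,z)\le1$. So some $\xi\in[\xi_0,1]$ has $W_n(t/h)=1/2$. Applying (8) forwards and backwards from iteration $t/h$ gives the stated estimate for $W=W_n$, with $c=c_1\xi_0^m/2$.

Finally, add an entrance that leads to $s_n$ with probability $\xi_0/\xi$, and to a corridor otherwise. The expected reward becomes $\xi_0JW(k)$, and the gadget uses $n+1\le t/b$ layers. ∎

## B The Proof of Theorem 3.7

### The upper bound (Property 1)

Let $u_k(s)=\mathbb E_{a\sim\pi_{k+1}}[A_{\pi_k}(s,a)]$, which is nonnegative by Lemma 3.3. By (1), $u_k\le V_{\pi_{k+1}}-V_{\pi_k}$. Hence $\sum_k\alpha_ku_k(s)\le(1-\gamma)H=1$.

Let $a^*(s)$ be an optimal action. Summing the third inequality of Lemma 3.3 gives, for all $s$ and $T$,
$$\sum_{k<T}\alpha_kA_{\pi_k}(s,a^*(s))\le\log\frac{\pi_T(a^*(s)|s)}{\pi_0(a^*(s)|s)}+1\le\log|\mathcal A|+1.$$
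Applying (1) with $\bar\pi=a^*$ yields
$$\sum_k\alpha_kg_k\le\Lambda.\tag{10}$$

Next, $\max_aA_{\pi_k}(s,a)\le V^*(s)-V_{\pi_k}(s)$. The other two inequalities of Lemma 3.3, averaged over $d$ with the help of Jensen's inequality, give
$$\ell_k\le\alpha_kg_k,\qquad\ell_k^2\le\alpha_k(g_k-g_{k+1}).$$
The first of these and (10) prove $\mathcal L\le\Lambda$. For finite $T$ with $1\le T\le T_\varepsilon$, the second and the Cauchy–Schwarz inequality give
$$\Big(\sum_{k<T}\ell_k\Big)^2\le\sum_{k<T}\alpha_kg_k\cdot\sum_{k<T}\frac{g_k-g_{k+1}}{g_k}\le\Lambda\Big(1+\log\frac{g_0}{g_{T-1}}\Big)\le\Lambda\log\frac e\varepsilon.$$
Here the term $k=T-1$ is bounded by $1$, and each earlier term by $\log(g_k/g_{k+1})$. This proves Property 1.

### The lower bounds (Properties 2, 3 and 4)

Fix positive integers $K,L,\tau$ and a weight $w\in(0,1]$ such that
$$\tau\ge\tau_0,\qquad L\tau\ge\tau_0b,\qquad w^m\tau\le\kappa.\tag{11}$$
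Here $\tau_0$ is a sufficiently large constant, and $\kappa\le1$ is a sufficiently small one. Both depend only on $m,c_0,C_0$.

**Step 1 (the MDP).** Take $J_0>0$ sufficiently small, such that $h_0=(\alpha J_0)^m$ is the reciprocal of an integer. For the *stages* $i=0,\dots,K+1$, let $J_i=2^{-i/m}J_0$ and $h_i=2^{-i}h_0$. Stage $i$ consists of the $L$ *windows*
$$\{k:\ j\tau\le h_ik<(j+1)\tau\},\qquad j=L,\dots,2L-1.$$
After the *waiting period* $h_0k<L\tau$, the windows follow one another without gaps. We number them $n=1,2,\dots$ in order of time.

Each window gets two clocks of height $J_i$: an *opening* clock with alarm $j\tau$, and a *closing* clock with alarm $(j+1)\tau$. It also gets a parameter $\theta_n\in[0,1]$. The first $N=KL$ parameters are free, and those of the last two stages equal $1$.

Let $d$ be concentrated on a root state in layer $0$. Of its actions, $\lfloor|\mathcal A|/2\rfloor$ lead to a first branch and the rest lead to a second. The first branch thus has initial probability $p^\circ\in[1/3,1/2]$. It holds the opening clocks of the odd windows and the closing clocks of the even windows. The second branch holds the remaining clocks.

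Within its branch, a clock of window $n$ is visited with probability $w\theta_n$. We can arrange this in two ways.

- *In series.* The branch passes its clocks one after another, entering each with the required probability and otherwise taking a corridor. The depth is at most $1+3KL(2L\tau/b+1)\le10KL^2\tau/b$. This fits if
$$20KL^2\tau\le bH.\tag{12}$$
- *By lottery.* The branch selects at most one of its clocks at random. The depth is at most $2+2L\tau/b\le4L\tau/b$. This is possible if
$$3KLw\le1\qquad\text{and}\qquad8L\tau\le bH.\tag{13}$$

In both arrangements, the evolution of the clocks does not depend on $\theta$.

**Step 2 (the signal at the root).** Let $x_k$ be the $Q$-difference at the root. Suppose that $k$ lies in window $n$, which has indices $i$ and $j$. Let $\sigma_k$ be the distance from $h_ik$ to $\{j\tau,(j+1)\tau\}$. We claim that, uniformly in $\theta$,
$$x_k=\xi_0wJ_i\big((-1)^{n+1}\theta_n+e_k\big),\qquad|e_k|\le Ce^{-c\sigma_k}.\tag{14}$$

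If each $W$ in Lemma 3.6 equalled its indicator function, this would hold with $e_k=0$. It remains to add up the errors. Within a stage, the alarms are $\tau\ge1$ apart and each is used at most twice, so the errors are bounded by geometric series.

- Stage $i$ contributes at most $Ce^{-c\sigma_k}$ to $|e_k|$.
- For stage $i-l$ with $l\ge1$, we have $h_{i-l}k-2L\tau\ge\sigma_k+2^l-2$. It contributes at most $C2^{l/m}e^{-c(\sigma_k+2^l-2)}$.
- For stage $i+l$ with $l\ge1$, we have $L\tau-h_{i+l}k\ge\sigma_k/2$. It contributes at most $C2^{-l/m}e^{-c\sigma_k/2}$.

Summing over $l$ proves (14). In the waiting period, the same argument gives (14) with $i=0$, with $\sigma_k=L\tau-h_0k$, and without the term in $\theta_n$.

Since $h_i\le1$, it follows that over any one window, or over the waiting period,
$$\sum_kh_i|e_k|^m\le C.\tag{15}$$
Also, $|\alpha x_k|\le1/2$ in all these periods once $J_0$ is small enough. So while the root's probability lies in $[1/4,3/4]$, Lemma 3.5 shows that its step has the sign of $x_k$ and has size within constant factors of
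$$h_iw^m\,\big|(-1)^{n+1}\theta_n+e_k\big|^m.\tag{16}$$

**Step 3 (exact oscillation).** Let $\delta\in(0,1/12]$. Define target probabilities $z_n=p^\circ+\delta$ for odd $n$, and $z_n=p^\circ$ for even $n\ge0$.

For $1\le n\le N$, consider a *trial run*. It starts from $z_{n-1}$ at the beginning of window $n$, or at iteration $0$ if $n=1$, and applies $p\mapsto F(p,\alpha x_k)$ until that window ends. By (15) and (16), its total movement is at most $Cw^m\tau$. For small $\kappa$ this is at most $1/12$, so by induction on $k$ the run stays in $[1/4,3/4]$.

Let $\Phi_n(\theta)$ be the displacement of this run, multiplied by $(-1)^{n+1}$. It is continuous on $[0,1]^N$. There are constants $c_2,C_2>0$, independent of $\delta$, for which the following two estimates hold.

- If $\theta_n=0$, then (15) gives $\Phi_n\le C_2w^m$.
- If $\theta_n=1$, then $\Phi_n\ge(2c_2\tau-C_2)w^m$. Indeed, for large $\tau_0$, at least half of the window's $\tau/h_i$ iterations have $|e_k|\le1/2$, and together they contribute at least $2c_2w^m\tau$. A step in the wrong direction has size at most $Ch_iw^m|e_k|^m$, and such steps total at most $C_2w^m$.

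Take $\tau_0\ge C_2/c_2$ and $\delta=c_2w^m\tau$, which is at most $1/12$ for small $\kappa$. Then $\Phi_n\le\delta$ on the face $\theta_n=0$, and $\Phi_n\ge\delta$ on the face $\theta_n=1$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map $G:[0,1]^N\to\mathbb R^N$ has a zero if, for every $n$, $G_n\le0$ on $\{\theta_n=0\}$ and $G_n\ge0$ on $\{\theta_n=1\}$. Hence some $\theta$ satisfies $\Phi_n(\theta)=\delta$ for all $n\le N$.

For this $\theta$, each trial run ends where the next one begins. Together they form the true trajectory of the root, which therefore travels at least $N\delta$.

We check that this happens before accuracy $\varepsilon$ is reached. Both branches have the same optimal value, which is at most $\xi_0wL\sum_iJ_i$. Thus $g_0\le C\xi_0wLJ_0$. Until window $N$ ends, $h_{K+1}k\le L\tau/2$, so every clock of stage $K+1$ has $W\le1/2$. Each branch contains $L$ of these clocks, and hence $g_k\ge\xi_0wLJ_{K+1}/2$.

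We have shown that (11), together with (12) or (13), yields an MDP with
$$\mathcal L_\varepsilon\ge c_2\,KL\,w^m\tau\qquad\text{for all }\varepsilon\le c\,2^{-K/m}.\tag{17}$$

**Step 4 (choice of parameters).** Let $M=bH$, so that $M\le\Lambda\le3M$. Take
$$K=\big\lfloor c_3\min\{M,\log(1/\varepsilon)\}\big\rfloor$$
for a small constant $c_3\le1$. If $\varepsilon_0$ is small and $H_0$ is large, then $K\ge1$, the condition on $\varepsilon$ in (17) holds, and $MK\ge c\Lambda_\varepsilon$.

*The case $m\le1$.* This covers KL-type drifts and orders $q\ge2$. Use the lottery, with
$$X=(MK)^{1/(1+m)},\qquad L=\lceil X/K\rceil,\qquad\tau=\Big\lfloor\frac M{8L}\Big\rfloor,\qquad w=\frac{\kappa^{1/m}}{3KL}.$$
Since $K\le M$, we have $X\ge K$, and so $X\le KL\le2X$. Thus $M/L$ lies between $X^m/2$ and $X^m$. For large $H_0$, it follows that
$$\tau\ge\tau_0,\qquad L\tau\ge M/16\ge\tau_0b,\qquad c\le w^m\tau\le\kappa.$$
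So (11) and (13) hold, and (17) gives $\mathcal L_\varepsilon\ge c\Lambda_\varepsilon^{1/(1+m)}$. For KL-type drifts, $m=1$ and all constants are absolute, which proves Property 2. For order $q\ge2$, we have $1/(1+m)=1-1/q$.

*The case $m>1$.* Here $q<2$ and $b=\log2$. Use the series arrangement, with
$$\tau=\lceil\tau_0\rceil,\qquad w=(\kappa/\tau)^{1/m},\qquad L=\Big\lfloor\sqrt{M/(20K\tau)}\Big\rfloor.$$
For small $c_3$ we have $L\ge1$, and (11) and (12) hold. Then (17) gives $\mathcal L_\varepsilon\ge cKL\ge c\sqrt{MK}$. This completes Property 3.

*Unbounded length.* Let $q>2$, so that $m<1$. Use the lottery with $L=1$, $\tau=\lfloor M/8\rfloor$ and $w=1/(3K)$, where $K$ is now arbitrary. Conditions (11) and (13) hold for all large $K$, and (17) gives $\mathcal L\ge cMK^{1-m}$. Letting $K\to\infty$ proves Property 4. ∎

## C The Proof of Proposition 4.1

GPI is unaffected by multiplying the $Q$-values at a state by a positive number. We may therefore use a layered MDP of any depth, compute with undiscounted nominal values, and scale the true rewards into $[0,1]$ at the end.

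Let $n$ be even, and take a chain $s_{2n}\to\dots\to s_1$. Going on at $s_1$ pays $1$. Stopping at $s_j$ pays $v_j$, where $v_1=0$ and $1/2<v_2<\dots<v_{2n}<3/4$. Under the uniform policy, the value of $s_{j-1}$ is below $v_j$ for every $j\ge2$. By induction, for $1\le k\le2n$, the policy $\pi_k$ goes on exactly at $s_1,\dots,s_k$.

The root's first action leads, through a corridor, to a uniformly random state of odd index. Its second action pays $1/(8n)$ and leads to a uniformly random state of even index. With $S_k=\sum_{j\le k}(-1)^{j+1}(1-v_j)$, the $Q$-difference at the root is
$$x_k=\frac1n\Big(S_k-S_{2n}-\frac18\Big),\qquad1\le k\le2n.$$
The terms $1-v_j$ decrease and exceed $1/4$. So $S_k-S_{2n}>1/4$ for odd $k$, and $S_k\le S_{2n}$ for even $k$. The root therefore alternates between its actions. With $d$ concentrated on the root, $\ell_k=1$ for $2\le k\le2n$.

For $1\le k\le n$, at least half of the destinations of each root action still stop. Hence $g_k\ge1/8$, whereas $g_0\le1+1/(8n)<10/8$. Thus $T_{1/10}>n$, and $\mathcal L_{1/10}\ge n-1$. ∎
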